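# Strong Collection Obfuscation of Bounded Data by Triple Matrix-Masking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Triple matrix-masking collects an orthogonally masked copy of a data set without a trusted data holder. Ding, Miao and Wu (2020) pad each record with Gaussian noise and state that the procedure is then $\epsilon$-strong collection obfuscating, with a failure probability $\epsilon>0$. We give a padding for which $\epsilon=0$ under every prior. We assume that records have length at most $R$, that all parties follow the procedure, and that the masking service provider and the data collector do not collude. The provider must also send each of the $n$ participants a private key, and each message is a vector of squared length $nR^2$. When $n\ge3$ and records range over a centered ball or cube, we prove that no padding with $\epsilon=0$ has smaller mean squared length, and that no padding without a key attains $\epsilon=0$. We also correct the Gaussian result. With fewer than $n$ variables, at least $n$ noise columns and a prior with a density, it fails almost surely unless there are exactly $n+1$ noise columns. In that case we find the exact $\epsilon$.

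*Key words and phrases:* Matrix masking, private data collection, perfect privacy, Wishart distribution.

## 1. Introduction

Many studies need sensitive records from people who have little reason to trust whoever stores them. Random orthogonal matrix masking [Ting et al., 2008] replaces an $n\times p_1$ data matrix $X_1$ by $AX_1$, where $A$ is a random orthogonal matrix. The masked matrix retains $X_1^TX_1$, and hence supports exact inference for linear models. The triple matrix-masking (TM²) procedure of Wu et al. [2017b] produces $AX_1$ without assembling $X_1$ anywhere. It divides the work between a masking service provider and a data collector.

Ding et al. [2020] formalized the privacy goal of TM². They call a procedure *strong collection obfuscating* if no party learns more than the orbit of $X_1$ under the orthogonal group, which the published matrix reveals anyway. Their procedure appends $p_2$ Gaussian noise variables to each record. Their main result, Theorem 3.9, states that the goal is met with probability at least $1-\epsilon$ when the noise is large enough. They do not attain $\epsilon=0$.

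Later work on TM² has concentrated on the published matrix. Ding et al. [2022] study its differential privacy when noise is added to the records, and Nghiem et al. [2024] study logistic regression on it. Orthogonal masks are also used in federated singular value decomposition [Chai et al., 2022] and in collaborative learning, where Nosaka et al. [2026] analyze collusion between the analyst and a participant. To our knowledge, the theorem of Ding et al. [2020] remains the strongest stated guarantee for the TM² collection process itself. Exact privacy is known for other kinds of protocols, such as secure summation on a torus [Jaramillo-Velez et al., 2025], which we discuss in Section 4.

This paper shows that TM² can meet the exact goal for records of length at most $R$. We change the padding so that the padded records are mutually orthogonal and of equal length, although no participant knows another's record. The padding is rotated by a key from the masking service provider. The later steps of TM² and the published matrix are unchanged. We obtain three results.

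- The modified procedure is strong collection obfuscating for every prior (Theorem 3.5). The guarantee persists if the collector colludes with any set of participants. The padding has smaller mean squared length than the noise recommended by Ding et al. [2020], but each message has $n(p_1+1)$ entries.
- These costs are essentially unavoidable among padding procedures, for $n\ge3$ and records in a centered ball or cube (Theorems 3.7 and 3.8). The mean squared length of the messages is exactly optimal, and at that length their dimension is exactly optimal. Without a key, no padding attains $\epsilon=0$.
- The Gaussian guarantee needs a correction (Theorem 3.4). If $p_1<n\le p_2$ and the prior has a density, it fails with probability one unless $p_2=n+1$. For $p_2=n+1$ and small $\epsilon$, the worst case requires noise of mean squared length about $n^3R^2/(2\epsilon)$ per participant. Our procedure reaches $\epsilon=0$ with $nR^2$.

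Several ingredients are borrowed. Equalizing lengths by one extra coordinate is standard in inner product search [Bachrach et al., 2014]. Extending vectors to an orthogonal system is a dilation in the sense of Naimark. Hiding inputs by random group elements, and by randomness unknown to the receiver, goes back to Kilian [1988] and Feige et al. [1994]. What we add is a dilation that each participant computes from a single record and that protects against both servers at once, together with the lower bounds.

Section 2 presents the procedure. Section 3 contains the analysis and an extension against further collusion. Section 4 discusses the scope of the results. The longer proofs are in the appendices.

## 2. The TM² Procedure with Orthogonalizing Padding

Participant $i$ holds a row vector $x_i$ in a known compact set $\mathcal D\subset\mathbb R^{p_1}$, and $X_1$ has rows $x_1,\dots,x_n$. Let $R=\max_{x\in\mathcal D}|x|>0$. Under the entrywise bound $x_{max}$ used by Ding et al. [2020, Appendix C], $R^2=p_1x_{max}^2$. We write $\mathcal O_m$ for the group of $m\times m$ orthogonal matrices. All masks are drawn from the uniform (Haar) distribution, independently of each other and of the data.

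Set $k=p_1+1$, $p=nk$ and $p_2=p-p_1$. For $x\in\mathcal D$ let

$$\bar x=\big(x,\sqrt{R^2-|x|^2}\big)\in\mathbb R^k .$$

Fix a public matrix $O_0\in\mathcal O_n$ whose first column is $n^{-1/2}(1,\dots,1)^T$, and let $K_0=O_0\otimes I_k\in\mathcal O_p$.

**Step 1.** The collector draws $B\in\mathcal O_p$ and gives it to the participants. The provider draws $Q\in\mathcal O_{p_2}$ and forms $K=K_0\,\mathrm{diag}(I_{p_1},Q)$. It cuts $K$ into consecutive $k\times p$ blocks $K_1,\dots,K_n$ and sends $K_i$ privately to participant $i$.

**Step 2.** Participant $i$ computes $z_i=\sqrt n\,\bar x_iK_i$ and sends $z_iB$ to the provider.

**Step 3.** Let $X$ have rows $z_1,\dots,z_n$. The provider, who now holds $XB$, draws $A_2\in\mathcal O_n$ and sends $A_2XB$ to the collector.

**Step 4.** The collector removes $B$, keeps the first $p_1$ columns, multiplies on the left by a new mask $A_1\in\mathcal O_n$, and publishes the result.

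The first $p_1$ columns of $\sqrt nK_i$ are the first $p_1$ columns of $I_k$. Hence $z_i$ consists of $x_i$ followed by $p_2$ padding entries. Thus $X=(X_1,X_2)$, and the published matrix is $M_L=A_1A_2X_1$.

Let $\Delta(X_1)$ be the $n\times p$ block diagonal matrix with blocks $\bar x_1,\dots,\bar x_n$. Its rows are orthogonal and have length $R$. Therefore, for all data,

$$X=\sqrt n\,\Delta(X_1)K,\qquad XX^T=nR^2I_n. \tag{2.1}$$

For example, let $n=2$ and $p_1=1$, and write $\bar x_i=(x_i,r_i)$. Before $Q$ acts on the last three coordinates, the padded records are $(x_1,r_1,x_1,r_1)$ and $(x_2,r_2,-x_2,-r_2)$.

### 2.1. Information Available to Each Party

We assume private channels, exact real arithmetic, and parties who follow the procedure. A party's *view*, denoted $INFO$, is everything that it draws or receives, including $M_L$.

| Party | View, in addition to $M_L$ |
|---|---|
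| Participant $i$ | $x_i,\ K_i,\ B$ |
| Masking service provider | $Q,\ A_2,\ XB$ |
| Data collector | $B,\ A_1,\ A_2X$ |

The provider can compute $G=XX^T$, and the collector can compute $H=X^TX$. Both matrices must reveal nothing beyond the orbit of $X_1$. Padding that is independent of the data protects $H$ but leaves $X_1X_1^T$ as a summand of $G$. Our padding cancels that summand, by (2.1). It therefore depends on the data, and the role of $Q$ is to hide this dependence from the collector.

## 3. Theoretical Analysis of the Modified TM² Procedure

### 3.1. Notations, Definitions and Preliminary Lemmas

Let $S=X_1^TX_1$. For a prior $\pi$, let $\pi_S$ be the conditional law of $X_1$ given $S$. If $\pi$ has a density, then $\pi_S$ is that density restricted to the orbit $\mathcal O_nX_1$ and normalized against the invariant measure on the orbit. This follows from the invariance of Lebesgue measure under $\mathcal O_n$.

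Following Ding et al. [2020], let $\mathcal S_{X_1}(INFO)$ be the set of $n\times p_1$ matrices that yield the observed masked data for some padding matrix and some values of the unknown masks. Their two conditions are

$$\text{(i)}\quad \mathcal S_{X_1}(INFO)=\mathcal O_nX_1,\qquad\qquad \text{(ii)}\quad \mathcal L(X_1\mid INFO)=\pi_S,$$

where $\mathcal L$ denotes a law. Participants know their own records. If a view includes those of a set $T$ of participants, we therefore restrict the orbit in (i) to matrices with the same rows $x_T$, and condition $\pi_S$ on $x_T$ in (ii).

**Definition 3.1** [Ding et al., 2020]. A procedure is *$\epsilon$-strong collection obfuscating* for $\pi$ if the event that (i) and (ii) hold for each party has probability at least $1-\epsilon$. It is *strong collection obfuscating* if $\epsilon=0$ is possible. When no prior is named, we require the property for every prior on $\mathcal D^n$.

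**Lemma 3.2.** *If $M$ and $M'$ are $m\times q$ matrices with $MM^T=M'M'^T$, then $M'=MO$ for some $O\in\mathcal O_q$. Hence $MV$ and $M'V$ have the same law when $V$ is uniform on $\mathcal O_q$.*

*Proof.* Since $|vM|=|vM'|$ for all row vectors $v$, the map $vM\mapsto vM'$ is a well-defined isometry between the row spaces. Extend it to $O\in\mathcal O_q$. The matrix $OV$ is again uniform. □

By transposition, two data matrices lie in the same orbit exactly when they have the same $S$.

**Lemma 3.3.** *(a) Suppose that the law of a view given $X_1=U$ depends only on $U^TU$ and on the rows of $U$ in $T$. Then (ii) holds for every prior.*

*(b) Suppose that a procedure is $\epsilon$-strong collection obfuscating, and that $U,U'\in\mathcal D^n$ lie in one orbit. Then the laws of the provider's view under $U$ and $U'$ are within total variation distance $\epsilon$. The same holds for the collector.*

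*Proof.* (a) The view is independent of $X_1$ given $(S,x_T)$. It also determines $x_T$ and $S=M_L^TM_L$. So conditioning on the view is the same as conditioning on $(S,x_T)$.

(b) Take $U\ne U'$ and the uniform prior on $\{U,U'\}$. Let $q$ be the posterior probability of $U$. The total variation distance equals $E|2q-1|$, and $q=1/2$ whenever (ii) holds. □

### 3.2. Information Leakage under Gaussian Padding

We first determine what the earlier procedure achieves. It has no key, and the entries of $X_2$ are independent $N(0,\sigma^2)$ variables. We write $\succeq$ and $\succ$ for the positive semidefinite and positive definite orders.

**Theorem 3.4.** *Consider Gaussian padding with $1\le p_1<n\le p_2$ and $\sigma>0$. The provider's posterior is*

$$\mathcal L(X_1\mid INFO)(dU)\ \propto\ \det(G-UU^T)^{(p_2-n-1)/2}\,\mathbf 1\{G\succ UU^T\}\,\pi_S(dU). \tag{3.1}$$

*(a) If $p_2\ne n+1$ and $\pi$ has a density, then (ii) fails with probability one.*

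*(b) If $p_2=n+1$, then for any $\pi$ the smallest valid $\epsilon$ in Definition 3.1 is*

$$1-E\exp\Big(-\frac{n\lambda_{max}(S)-\operatorname{tr}S}{2\sigma^2}\Big). \tag{3.2}$$

The proof is in Appendix A.

The eigenvalue hypothesis of Theorems 3.8 and 3.9 of Ding et al. [2020] forces $p_2\ge n$, and it then holds with probability tending to one as $\sigma\to\infty$. Part (a) therefore shows that those theorems need the additional hypothesis $p_2=n+1$. Their Appendix D integrates densities over lower-dimensional sets without a Jacobian, and so misses the determinant in (3.1).

Over priors on $\mathcal D^n$, the maximum of (3.2) is $1-\exp\{-n(n-1)R^2/(2\sigma^2)\}$. Indeed $\lambda_{max}(S)\le\operatorname{tr}S\le nR^2$, with equality when all records equal one vector of length $R$. The mean squared length of each participant's noise must then satisfy

$$(n+1)\sigma^2\ \ge\ \frac{(n^3-n)R^2}{-2\log(1-\epsilon)} .$$

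**Remark 1.** (Size of the leakage) Take $n$ even, $p_2=2n$ and $\sigma$ independent of $n$, a regime allowed by Appendix C of Ding et al. [2020]. Let $|a|=R$. Compare the data set whose records all equal $a$ with one in which half equal $a$ and half equal $-a$. These have the same $S$. The provider's statistic $n^{-1}\sum_{i,j}G_{ij}$ is distributed as $nR^2+\sigma^2\chi^2_{2n}$ in the first case and as $\sigma^2\chi^2_{2n}$ in the second. Its standard deviation is $2\sigma^2\sqrt n$, so the provider distinguishes the two with error probability tending to zero.

### 3.3. Strong Obfuscating TM²

We now return to the procedure of Section 2 and prove the main result.

**Theorem 3.5.** *Let $n,p_1\ge1$ and let the records lie in $\mathcal D$. Let $INFO$ be either*

1. *the view of the provider, in which case $T=\emptyset$; or*
2. *the joint view of any set $T$ of participants, possibly empty, with or without the collector.*

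*Then the law of $INFO$ given $X_1=U$ depends only on $U^TU$ and on the rows of $U$ in $T$. Conditions (i) and (ii) hold for every prior on $\mathcal D^n$. In particular, the procedure of Section 2 is strong collection obfuscating. Each participant sends $n(p_1+1)$ numbers whose squares sum to $nR^2$.*

*Proof.* The last statement follows from (2.1).

*The provider.* Fix $X_1=U$ and condition on $(Q,A_2)$. Then $XB$ and $M_L=A_1A_2U$ are independent, since $B$ and $A_1$ are. By (2.1) and Lemma 3.2, the law of $XB$ is the same for all $U$ and $Q$. The law of $M_L$ depends only on $U^TU$. This proves the first assertion in case 1.

*The collector and the participants.* It suffices to treat the view $(x_T,E_TK,B,A_1,A_2X)$, since the others in case 2 are functions of it. Here $E_T$ consists of the rows of $I_p$ in the blocks indexed by $T$, so that $E_TK$ lists the keys of $T$.

Let $U,U'\in\mathcal D^n$ have the same rows in $T$, with $U^TU=U'^TU'$. Apply Lemma 3.2 to the transposes of the submatrices of rows outside $T$. This gives $U'=PU$, where $P\in\mathcal O_n$ fixes the coordinates in $T$. Define

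$$N=\begin{pmatrix}\sqrt n\,P\Delta(U)\\ E_T\end{pmatrix}K_0,\qquad N'=\begin{pmatrix}\sqrt n\,\Delta(U')\\ E_T\end{pmatrix}K_0 .$$

We claim that $NN^T=N'N'^T$. In both products the diagonal blocks are $nR^2I_n$ and an identity matrix. The matrix $\Delta(U)E_T^T$ has zero rows outside $T$, and its other rows depend only on the records in $T$. Thus $P\Delta(U)E_T^T=\Delta(U')E_T^T$, and the off-diagonal blocks agree too.

The first $p_1$ columns of $N$ and $N'$ are equal: their upper parts are $PU$ and $U'$, and their lower parts coincide. Write $N=(N_1,N_2)$ and $N'=(N_1,N_2')$. Subtracting $N_1N_1^T$ from the claimed identity gives $N_2N_2^T=N_2'N_2'^T$. By Lemma 3.2, $(N_1,N_2Q)$ and $(N_1,N_2'Q)$ have the same law.

Let $X$ and $X'$ be the padded matrices of $U$ and $U'$. We have shown that $(PX,E_TK)\overset d=(X',E_TK)$. Since $A_2$ is uniform and independent of $Q$,

$$(A_2X',E_TK)\overset d=(A_2PX,E_TK)\overset d=(A_2X,E_TK).$$

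The masks $B$ and $A_1$ are independent of these pairs. This proves the first assertion in case 2. Condition (ii) now follows in both cases from Lemma 3.3(a).

*Condition (i).* Each view contains $M_L$, so every compatible matrix lies in $\mathcal O_nX_1$. Conversely, consider $PX_1$ with $P\in\mathcal O_n$ fixing the coordinates in $T$, and give it the padding $PX_2$. In case 2, replacing $A_2$ by $A_2P^T$ reproduces the observed matrices. In case 1, (2.1) gives $(PX)(PX)^T=(XB)(XB)^T$. Hence $PX\tilde B=XB$ for some $\tilde B\in\mathcal O_p$, and replacing $A_1$ by $A_1A_2P^TA_2^T$ reproduces $M_L$. □

Knowledge of the padding rule does not exclude any further matrix in $\mathcal D^n$. For fixed data, a view is a continuous function of masks that range over a compact group. The set of attainable views is therefore the support of the view's law. Equal laws thus give equal sets of attainable views.

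**Remark 2.** (Other left masks) Let $A_1$ and $A_2$ be uniform on a closed subgroup of $\mathcal O_n$. Taking $T=\emptyset$ and $P$ in that subgroup, the same proof shows that the law of each server's view depends only on the orbit under the subgroup. This covers block diagonal masks, masks that preserve column means, and random permutations.

### 3.4. Optimality of the Padding and Necessity of a Key

We compare our procedure with all *padding procedures*, defined as follows. A key $\omega$ is drawn independently of $X_1,B,A_1,A_2$. Given $(\omega,X_1)$, the rows $z_i\in\mathbb R^p$ of $X$ are independent. Each $z_i$ begins with $x_i$, and its law depends only on $(i,\omega,x_i)$. The masks $B,A_1,A_2$ are used as in Section 2. The key may or may not belong to a server's view, and the procedure is *keyless* if $\omega$ is constant.

The padding may thus depend on the record and differ between participants. Gaussian padding is keyless. In our procedure $\omega=Q$, which the provider knows and the collector does not.

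**Lemma 3.6.** *Let $n\ge3$ and $i\ne j$. In an $\epsilon$-strong collection obfuscating padding procedure, the law of $(G_{ii},G_{ij},G_{jj})$ depends only on $(x_i,x_j)$. Changing one of these records changes that law by at most $\epsilon$ in total variation. If the provider knows $\omega$, the same holds jointly with $\omega$. For $\epsilon=0$, these laws do not depend on the data at all.*

*Proof.* The first statement follows from the definition. To compare $x_i$ with $x_i'$, place $x_i'$ in a third row $l$ and exchange rows $i$ and $l$. The two data matrices lie in one orbit, so Lemma 3.3(b) applies. □

**Theorem 3.7.** *Let $n\ge3$ and let $\mathcal D$ be a ball or cube centered at the origin. Every strong collection obfuscating padding procedure has the following properties.*

*(a) For every data matrix, $n^{-1}\sum_iE|z_i|^2\ge nR^2$.*

*(b) If equality holds for some data matrix, then $XX^T=nR^2I_n$ almost surely for every data matrix, and $p\ge n(p_1+1)$.*

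*(c) If the provider knows $\omega$ and the rows have finite second moments, then $p\ge np_1$.*

The proof is in Appendix B. Our procedure attains both bounds in (a) and (b), and part (b) shows that the orthogonality in (2.1) is forced at the optimum. By (c), with a key from the provider, a larger padding of finite variance could reduce the dimension by a factor of at most $1+1/p_1$.

**Theorem 3.8.** *Let $n\ge3$ and let $\mathcal D$ be a ball or cube centered at the origin.*

*(a) No keyless padding procedure is strong collection obfuscating, whatever its dimension and padding distributions.*

*(b) Suppose that the collector knows $\omega$, and that $E|z_i|^8\le L^4$ for all participants and records. If the procedure is $\epsilon$-strong collection obfuscating, then*

$$\epsilon\ \ge\ \frac{R^8}{16(n+1)^2L^4}.$$

The proof is in Appendix C. Part (b) includes keyless procedures. Without a key hidden from the collector, an exponentially small $\epsilon$ therefore requires exponentially large $L/R^2$.

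### 3.5. Extension to Participants Who Collude with a Provider

As in the earlier procedure, a participant who reveals $B$ to the provider exposes all records. Wu et al. [2017a] address this by splitting each record into additive shares, which go to several right masking providers. Ding et al. [2020, Section 3.5] ask which distribution of the shares causes no additional privacy loss.

No locally generated real shares can give (ii), for every prior, both to one right masking provider and to the coalition of the others. Otherwise, exchanging two participants shows that a share $\xi$ of a record $x$, and the remainder $x-\xi$, both have laws independent of $x$. The law of $\xi$ would then be invariant under a nonzero translation, which is impossible. This is the familiar obstruction to additive secret sharing over the reals.

Multiplicative shares avoid the obstruction. We add one *right masking provider*, call the original provider the *left masking provider*, and replace Steps 1 and 2.

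**Step 1′.** Participant $i$ draws $O_i\in\mathcal O_k$. It sends $O_i$ to the right masking provider and $u_i=\bar x_iO_i^T$ to the left masking provider.

**Step 2′.** The right masking provider draws $Q$ and $B$ and forms $K$ as before. It sends $B$ to the collector and $F=\mathrm{diag}(O_1,\dots,O_n)KB$ to the left masking provider. The latter computes $\sqrt n\,\mathrm{diag}(u_1,\dots,u_n)F=XB$.

Each participant now receives no key and sends $k^2+k$ numbers, regardless of $n$. This variant is outside the class of Section 3.4.

**Theorem 3.9.** *In this variant, consider the joint view of any one of the three servers and any set $T$ of participants. Its law given $X_1=U\in\mathcal D^n$ depends only on $U^TU$ and on the rows of $U$ in $T$. Hence (ii) holds for every prior on $\mathcal D^n$.*

*Proof.* With the right masking provider, the view is $(x_T,O_1,\dots,O_n,Q,B,M_L)$. The listed masks are independent of $M_L$, whose law depends only on $U^TU$.

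With the left masking provider, the view is $(x_T,O_T,(u_i)_{i\notin T},F,A_2,M_L)$. The vectors $u_i$ with $i\notin T$ are independent and uniform on the sphere of radius $R$, and are independent of $O_T$. Given $Q$ and all $O_i$, the matrix $F$ is uniform because $B$ is. The mask $A_2$ is independent of these. Given all masks except $A_1$, the matrix $M_L$ is uniform on the orbit of $U$.

With the collector, the view is $(x_T,O_T,B,A_1,A_2X)$. Here $O_T$ is independent of the other components, to which Theorem 3.5 applies. Lemma 3.3(a) completes the proof. □

## 4. Discussions and Conclusions

For bounded records, TM² can be made strong collection obfuscating with no failure probability. The padded records are made orthogonal and of equal length, and the padding is rotated by a key that the collector does not know. Under the assumptions of Section 3.4, a key is necessary, and our procedure has the least possible mean squared length and the least dimension at that length.

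The lower bounds concern padding procedures, and do not apply to secure computation in general. If only $X_1^TX_1$ is wanted, one can sum the matrices $x_i^Tx_i$ by the torus protocol of Jaramillo-Velez et al. [2025]. That also gives exact privacy, with shorter uploads. Our result obtains exact privacy within TM², where the provider transforms the data only by a left mask. By Remark 2, the group of that mask can be chosen after the records have been submitted.

The guarantee does not cover two colluding servers, parties who deviate from the procedure, or rounding errors. It also does not limit what the published matrix itself reveals. Whether a key from the provider and a larger padding can achieve $np_1\le p<n(p_1+1)$ remains open.

## Appendix A. Proof of Theorem 3.4

*The posterior.* The provider's view $(A_2,XB,M_L)$ determines $(S,G)$. By Lemma 3.2, its law given $X$ depends only on $(S,G)$. The posterior given the view is therefore the posterior given $(S,G)$.

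For $p_2\ge n$, the matrix $W=X_2X_2^T$ has the Wishart density

$$c\,(\det W)^{(p_2-n-1)/2}\exp\{-\operatorname{tr}W/(2\sigma^2)\}\,\mathbf 1\{W\succ0\} \tag{A.1}$$

on the symmetric matrices, where $c$ is a normalizing constant [Muirhead, 1982, Theorem 3.2.1]. Given $X_1=U$, we have $G=UU^T+W$. The trace of $UU^T$ is constant on the orbit, so Bayes' formula gives (3.1).

*Part (a).* Almost surely, $X_1$ has rank $p_1$ and $\pi_S$ is absolutely continuous with respect to the invariant measure on the orbit. Suppose that (ii) holds at such an outcome. The exponent in (3.1) is nonzero, so

$$h(U)=\det(G-UU^T)$$

equals a positive constant on a subset of the orbit of positive invariant measure.

Since $p_1<n$, some reflection fixes $X_1$. Thus the orbit and its invariant measure are the images of the special orthogonal group and its Haar measure under $P\mapsto PX_1$. That group is connected, and $P\mapsto h(PX_1)$ is real analytic. Hence $h$ equals the same positive constant on the whole orbit.

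Fix $U$ in the orbit and put $V=UU^T$ and $Y=(G-V)^{-1}$. For every skew-symmetric $\Omega$,

$$0=\frac{d}{dt}\log h(e^{t\Omega}U)\Big|_{t=0}=-\operatorname{tr}\{\Omega(VY-YV)\}.$$

The matrix $VY-YV$ is itself skew-symmetric, so it vanishes. Thus $V$ commutes with $G-V$, and hence with $G$. It follows that $G$ preserves the column space of $U$.

As $U$ runs through the orbit, this column space runs through all subspaces of dimension $p_1$. Every line is an intersection of such subspaces, because $1\le p_1<n$. So $G$ preserves every line and is a multiple of $I_n$. This event has probability zero, since $n\ge2$ and $G$ has a density.

*Part (b).* By Lemma 3.2, a matrix $U$ in the orbit is compatible with the provider's view exactly when $G-UU^T=\tilde U\tilde U^T$ for some $n\times p_2$ matrix $\tilde U$. As $p_2\ge n$, this means $G\succeq UU^T$.

Let $\lambda=\lambda_{max}(S)$. For each unit column vector $v$, the maximum of $v^TUU^Tv$ over the orbit is $\lambda$. So (i) holds exactly when $G\succeq\lambda I_n$. Equivalently, $W\succeq\Lambda$, where $\Lambda=\lambda I_n-X_1X_1^T\succeq0$.

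For $p_2=n+1$, the determinant disappears from (A.1). Substituting $W=\Lambda+W'$ gives

$$\Pr(W\succeq\Lambda\mid X_1)=\exp\{-\operatorname{tr}\Lambda/(2\sigma^2)\},\qquad \operatorname{tr}\Lambda=n\lambda-\operatorname{tr}S .$$

On this event $G\succ\lambda I_n$ almost surely, and (3.1) reduces to (ii).

It remains to check the other parties. The collector's matrix $A_2X_2$ is Gaussian and independent of $(X_1,A_2)$. A participant's noise is independent of $(X_1,M_L)$. So (ii) holds for them by Lemma 3.3(a), and (i) follows by replacing $(X,A_2)$ with $(PX,A_2P^T)$. Averaging over $X_1$ gives (3.2). □

## Appendix B. Proof of Theorem 3.7

*Part (a).* Choose $a\in\mathcal D$ with $|a|=R$. For each column vector $s\in\{-1,1\}^n$, the matrix $sa$ belongs to $\mathcal D^n$. These matrices lie in one orbit, so by Lemma 3.3(b) the matrix $G$ has a common law under all of them.

Under $X_1=sa$ we have $G\succeq X_1X_1^T=R^2ss^T$. There are finitely many $s$. Hence, almost surely under the common law,

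$$G\succeq R^2ss^T\qquad\text{for all }s\in\{-1,1\}^n. \tag{B.1}$$

In particular $s^TGs\ge n^2R^2$ for all $s$. Averaging over $s$ gives $\operatorname{tr}G\ge n^2R^2$. By Lemma 3.6, $E\operatorname{tr}G=\sum_iE|z_i|^2$ is the same for all data matrices. This proves (a).

*Part (b).* Under equality, $\operatorname{tr}G=n^2R^2$ almost surely under the common law. Then $s^T(G-R^2ss^T)s=0$ for every $s$. By (B.1), this implies $Gs=nR^2s$. The sign vectors span $\mathbb R^n$, so $G=nR^2I_n$. Lemma 3.6 extends this identity to every data matrix.

Choose linearly independent $a_1,\dots,a_{p_1}\in\mathcal D$ and put $a_0=0$. Draw $\omega$. Then draw conditionally independent vectors $z_{i,l}$, for $1\le i\le n$ and $0\le l\le p_1$, where $z_{i,l}$ has the law of participant $i$'s row for the record $a_l$.

For $i\ne j$, the pair $(z_{i,l},z_{j,m})$ is distributed as two rows of $X$ under some data matrix. These two vectors are therefore orthogonal almost surely. For fixed $i$, the vector $z_{i,l}$ begins with $a_l$, and $z_{i,0}$ is nonzero because its squared length is $nR^2$. So $z_{i,0},\dots,z_{i,p_1}$ are linearly independent. We have found $n$ mutually orthogonal subspaces of dimension $p_1+1$ in $\mathbb R^p$, which proves (b).

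*Part (c).* Construct $z_{i,l}$ in the same way and put $\mu_{i,l}=E[z_{i,l}\mid\omega]$. For $i\ne j$, conditional independence shows that $\mu_{i,l}\mu_{j,m}^T$ is $E[G_{ij}\mid\omega]$ when the two records are $a_l$ and $a_m$. By Lemma 3.6, almost surely this does not depend on $(l,m)$. Hence

$$(\mu_{i,l}-\mu_{i,0})(\mu_{j,m}-\mu_{j,0})^T=0 .$$

For fixed $i$, the vectors $\mu_{i,l}-\mu_{i,0}$ with $l\ge1$ begin with $a_l$, so they are linearly independent. This gives $n$ mutually orthogonal subspaces of dimension $p_1$. □

## Appendix C. Proof of Theorem 3.8

Fix $a\in\mathcal D$ with $|a|=R$. Let $U_1$ have $a$ in row 1 and zeros elsewhere, and let $U_2$ have $a$ in row 2 and zeros elsewhere. These matrices lie in one orbit. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm.

*Part (a).* Suppose that a keyless procedure is strong collection obfuscating. For a symmetric $p\times p$ matrix $\Theta$ and $b\in\{0,1\}$, let

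$$\varphi_{j,b}(\Theta)=E\big[\exp(\mathrm i\,z_j\Theta z_j^T)\mid x_j=ba\big].$$

By continuity, there is a ball $\mathcal N=\{\|\Theta\|<\eta\}$ on which $|\varphi_{j,0}-1|\le1/4$ for all $j$.

The collector's matrix $H=\sum_jz_j^Tz_j$ has the same law under $U_1$ and $U_2$. Compare its characteristic functions and cancel the factors with $j\ge3$. This gives, on $\mathcal N$,

$$\frac{\varphi_{1,1}}{\varphi_{1,0}}=\frac{\varphi_{2,1}}{\varphi_{2,0}}=:\psi .$$

Now consider the bounded continuous function

$$\kappa(z,z')=\int_{\mathcal N}\exp\{\mathrm i\,(z\Theta z^T-z'\Theta z'^T)\}\,d\Theta .$$

Both $\mathcal N$ and Lebesgue measure are invariant under $\Theta\mapsto O\Theta O^T$ for $O\in\mathcal O_p$. So $\kappa(zO,z'O)=\kappa(z,z')$. By Lemma 3.2, $\kappa(z_1,z_2)$ is a function of $(G_{11},G_{12},G_{22})$.

When $(x_1,x_2)=(ba,ca)$, its expectation is $\int_{\mathcal N}\varphi_{1,b}\overline{\varphi_{2,c}}\,d\Theta$. By Lemma 3.6, this is the same for all $b,c\in\{0,1\}$. The alternating sum of the four expectations gives

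$$\int_{\mathcal N}|\psi-1|^2\,\varphi_{1,0}\,\overline{\varphi_{2,0}}\;d\Theta=0 .$$

The real part of $\varphi_{1,0}\overline{\varphi_{2,0}}$ is at least $1/2$ on $\mathcal N$, and $\psi$ is continuous. Hence $\psi=1$ throughout $\mathcal N$. But at $\Theta=t\,\mathrm{diag}(I_{p_1},0)$ we have $z_j\Theta z_j^T=t|x_j|^2$, so $\psi=e^{\mathrm itR^2}$. This is a contradiction for small $t\ne0$.

*Part (b).* Let $\nu$ and $\nu'$ be laws within total variation distance $\epsilon$, and let $f$ have second moment at most $M^2$ under each. The Cauchy–Schwarz inequality for the measure $|\nu-\nu'|$ gives

$$\Big|\int f\,d\nu-\int f\,d\nu'\Big|\le(2M^2)^{1/2}(2\epsilon)^{1/2}=2M\sqrt\epsilon . \tag{C.1}$$

Put $\Sigma_{j,b}=E[z_j^Tz_j\mid\omega,\,x_j=ba]$ and $D_j=\Sigma_{j,1}-\Sigma_{j,0}$. The upper left block of $D_1$ is $a^Ta$, so $\|D_1\|\ge R^2$.

When $(x_1,x_2)=(ba,ca)$, conditional independence gives $EG_{12}^2=E\langle\Sigma_{1,b},\Sigma_{2,c}\rangle$. Also $EG_{12}^4\le E(|z_1|^4|z_2|^4)\le L^4$. Apply Lemma 3.6 and (C.1) to $f=G_{12}^2$, once for each $c$. This gives

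$$E\langle D_1,D_2\rangle\le4L^2\sqrt\epsilon . \tag{C.2}$$

The collector knows $\omega$, and so can compute $f=\langle D_1,H\rangle$. Since $\|z^Tz\|=|z|^2$, the inequalities of Jensen and Minkowski give $(E\|D_1\|^4)^{1/4}\le2L$ and $(E\|H\|^4)^{1/4}\le nL$. Hence $Ef^2\le(2nL^2)^2$ under both $U_1$ and $U_2$. The difference between the two means of $f$ is $E\langle D_1,D_1-D_2\rangle$. By Lemma 3.3(b) and (C.1),

$$E\langle D_1,D_1-D_2\rangle\le4nL^2\sqrt\epsilon . \tag{C.3}$$

Adding (C.2) and (C.3) yields $R^4\le E\|D_1\|^2\le4(n+1)L^2\sqrt\epsilon$, which is the stated bound. □
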